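# Argumentation with Short Claims and Short Formulas: A Dichotomy in Schaefer's Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** An argument for a claim is a minimal consistent part of a knowledge base that entails the claim. Mahmood, Meier, and Schmidt found that bounding the size of the claim does little to ease the search for one. Their knowledge bases contain arbitrarily long conjunctions of constraints. We study knowledge bases whose members are single constraints, or conjunctions of boundedly many, over any finite Boolean constraint language.

For single constraints we prove a dichotomy with an explicit criterion. Either the existence of an argument can be decided in randomized polynomial time for every fixed claim size, or it is complete for NP, coNP, or Σ₂ᵖ on claims of constant size. The tractable side includes the two disjoint paths problem and inconsistent systems of linear equations over GF(2). For the latter, we give a randomized fixed-parameter algorithm. Some other languages on this side are W[1]-hard, so fixed-parameter tractability cannot be expected throughout. For conjunctions of at most d constraints, with d ≥ 2 fixed, we classify every language as fixed-parameter tractable or complete for para-NP, para-coNP, or para-Σ₂ᵖ.

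## 1 Introduction

Logic-based argumentation [1] draws conclusions from a knowledge base $\Delta$ that may be inconsistent. A claim $\alpha$ is backed by a *support*, which is a minimal consistent subset of $\Delta$ entailing $\alpha$. The problem ARG of deciding whether a support exists is $\Sigma_2^p$-complete [18].

Creignou, Egly, and Schmidt [6] classified ARG in Schaefer's framework, where formulas are conjunctions of constraints from a fixed language $\Gamma$. Mahmood, Meier, and Schmidt [16] then took the size of the claim as a parameter and reached a negative conclusion. The hard cases stay hard for claims of constant size, except for two families of languages for which they obtained upper bounds in the W-hierarchy.

In both papers, a member of $\Delta$ can bundle any number of constraints, and a support must take the whole bundle or none of it. Many knowledge bases instead list individual facts, rules, or equations. Algorithms for generating arguments have, for instance, been designed for sets of clauses [8]. In this setting, even very small languages have substantial combinatorial content.

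**Example 1.** Let $\Delta$ contain the reports "$s_1$ voted yes" and "$s_2$ voted no". For each edge $uv$ of a graph, let it also contain "$u$ and $v$ voted alike". The claim is that $t_1$ voted yes and $t_2$ voted no. A support consists of the first two reports, an $s_1$–$t_1$ path, and an $s_2$–$t_2$ path. Consistency means that the paths are disjoint.

Thus we obtain the two disjoint paths problem, which is solvable in polynomial time [19]. If reports may be bundled, the same language is NP-hard for claims of constant size [16].

This paper determines for which languages such an improvement occurs.

**Contributions.**

1. For knowledge bases of single constraints, we prove a dichotomy over all finite Boolean languages (Theorem 9). Beyond the classically tractable languages, four families admit polynomial time for every fixed claim size. Two of the four algorithms are randomized. Every other language is hard for claims of constant size. The criterion is not a property of co-clones: $\{x=y,\mathrm T,\mathrm F\}$ is tractable, whereas $\{x=y=z,\mathrm T,\mathrm F\}$ is NP-hard.
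2. We give a randomized fixed-parameter algorithm for linear equations over GF(2). We give a deterministic one for the two families placed in the W-hierarchy in [16]. We also exhibit a W[1]-hard language on the tractable side of the dichotomy. We do not determine the full border between FPT and W[1]-hardness on that side.
3. For formulas with at most $d\ge2$ constraints, we give a complete parameterized classification without randomization (Theorem 20).

**Related Work.** The closest results are those of [6, 16]. Their reductions replace a constraint by a conjunction that implements it. We cannot generally do this, since a support may use only part of the implementation.

Our lower bounds draw on directed disjoint paths [10], paths avoiding forbidden pairs [11], and Bienstock's construction for induced cycles [2]. One upper bound uses Robertson and Seymour [19].

In matroid terms, the case of linear equations concerns circuits through prescribed elements of a binary matroid. That question has been studied for graphs [4] and for regular matroids [9, 12]. Cancellation in characteristic two was used for path problems in [3, 4]. Our algorithm combines Kirchhoff's averaging over spanning trees with the group algebra used by Koutis [15] and Williams [21].

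## 2 Preliminaries

We write $n$ for the input length, $[k]$ for $\{1,\dots,k\}$, and $|\alpha|$ for the number of variables of $\alpha$.

**Parameterized Complexity.** We follow [7, 13]. A problem with parameter $k$ is in FPT if it is solvable in time $f(k)n^{O(1)}$ for a computable $f$. It is para-$\mathcal C$-complete if its unparameterized version is in $\mathcal C$ and is $\mathcal C$-hard for bounded $k$. A *randomized* algorithm always rejects no-instances and accepts yes-instances with probability at least $1/2$.

**Logic-based Argumentation.** Call $\Phi\subseteq\Delta$ *sufficient* if it is consistent and entails $\alpha$. Supports are the minimal sufficient sets, so a support exists exactly when a sufficient set does. Our decision algorithms also yield supports: delete members of $\Delta$ while the answer remains positive, repeating randomized tests to reduce the error.

### 2.1 Schaefer's Framework

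A *constraint language* $\Gamma$ is a finite set of Boolean relations, none of them empty or full. A $\Gamma$-*constraint* applies one of these relations to variables, possibly with repetitions. A $\Gamma$-*formula* is a conjunction of $\Gamma$-constraints. We put $\mathrm T=\{1\}$ and $\mathrm F=\{0\}$.

An instance of $\mathrm{ARG}_d(\Gamma)$ consists of a $\Gamma$-formula $\alpha$ and a set $\Delta$ of $\Gamma$-formulas with at most $d$ constraints each. The question is whether a support exists. The parameter is always $|\alpha|$.

A language is *Schaefer* if its relations are all Horn, all dual Horn, all bijunctive, or all affine. It is *$\varepsilon$-valid* if all its relations contain the all-zero tuple, or all contain the all-one tuple. It is *complementive* if its relations are closed under negating all coordinates.

In the following terminology, we ignore coordinates on which a relation does not depend.

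- An *equation* is a relation defined by one linear equation over GF(2).
- A *link* is $x=y$ or $x\ne y$.
- A *term* is a conjunction of literals.
- A relation is *strictly essentially positive* (strictly ess.pos.) if it is a conjunction of positive clauses and negative literals. *Strictly ess.neg.* is dual.

A language is strictly ess.pos. or strictly ess.neg. if all its relations are.

**Definition 2.** A language is *tame* if it satisfies at least one of the following conditions.

- (T1) Every relation is an equation.
- (T2) Every relation is a link or a term.
- (T3) Every relation is $x=y$ or strictly ess.pos.
- (T4) Every relation is $x=y$ or strictly ess.neg.

Tame languages are Schaefer. A *pp-definition* over $\Gamma$ is an existentially quantified conjunction of $\Gamma$-constraints and equalities. If no two coordinates of the defined relation are always equal, its equalities can be removed by identifying variables.

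**Proposition 3** ([20, 5] and [6, Lemma 4.6]).

1. If $\Gamma$ is Schaefer, then satisfiability of $\Gamma$-formulas and entailment between them are in P.
2. If $\Gamma$ is not $\varepsilon$-valid, there is a $\Gamma$-formula $\kappa(t,f)$ equivalent to $t\ne f$ when $\Gamma$ is complementive, and to $t\wedge\neg f$ otherwise.
3. If $\Gamma$ is not Schaefer, it pp-defines every complementive relation containing both constant tuples. Moreover, $\Gamma\cup\{\mathrm T,\mathrm F\}$ pp-defines every relation.

### 2.2 Technical Implementation Results

A *restriction* of a relation is obtained by substituting constants and by identifying or permuting coordinates. Let $\Gamma^*$ be the set of restrictions of relations in $\Gamma$ that are neither empty nor full. A restriction of a constraint is still a single constraint.

**Lemma 4.** If $\Gamma$ is not $\varepsilon$-valid, then $\mathrm T,\mathrm F\in\Gamma^*$. Furthermore, $\mathrm{ARG}_1(\Gamma^*)$ reduces in polynomial time to $\mathrm{ARG}_1(\Gamma)$, with the claim growing by two variables.

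*Proof.* Take a relation that omits the all-zero tuple, and choose one of its tuples with as few ones as possible. Fix all coordinates according to this tuple, except for one coordinate with value 1. This gives $\mathrm T$. The argument for $\mathrm F$ is dual.

Given an instance over $\Gamma^*$, replace the constants 1 and 0 by fresh variables $t$ and $f$. Add the constraints of $\kappa(t,f)$ to the knowledge base, and conjoin $\kappa$ to the claim.

A sufficient set for the original instance becomes sufficient for the new one after adding $\kappa$. In the complementive case, the models with $(t,f)=(0,1)$ are covered by symmetry. Conversely, a new sufficient set entails $\kappa$, so it has a model with $(t,f)=(1,0)$. Substituting these values gives a sufficient set for the original instance. ∎

**Lemma 5.** Replace $C\in\Delta$ by a set $G$ of constraints with fresh auxiliary variables. Suppose that, after existentially quantifying these variables,

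- $G$ is equivalent to $C$, and
- each proper subset of $G$ is a tautology or is equivalent to another member of $\Delta$.

Then the answer does not change.

*Proof.* In a sufficient set for the original instance, replace $C$ by $G$. In a sufficient set for the new instance, replace its part of $G$ by the equivalent member of $\Delta$, or drop that part if it is a tautology. Both operations preserve the models on the original variables. ∎

Two kinds of ternary relations cause hardness. To describe one of them up to negations, we designate one value of each variable as *on* and the other as *off*.

**Definition 6.** A *triple* is the relation $x=y=z$ or $x=y\ne z$. A *switch* is a ternary relation that, for some designation and with on read as true, is

$$(x=y)\wedge\neg z\qquad\text{or}\qquad (x=y)\wedge(\neg x\vee\neg z).$$

A relation $R$ *ties* two coordinates if neither is constant in $R$ and $R$ entails a link between them.

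**Lemma 7.** If $R$ ties $x$ and $y$, then $R$ is a link, or it has a switch or a triple as a restriction.

*Proof.* For $c\in\{0,1\}$, let $A_c$ be the set of assignments to the other coordinates that occur in $R$ with $x=c$. Both sets are nonempty. If both are the full cube, then $R$ is a link.

Suppose that $A_0\cap A_1$ is nonempty but not full. Choose $w$ inside it and $w'$ outside it that differ in a single coordinate $z$. Fix the coordinates on which they agree. Choose $c$ with $w'\notin A_c$. Designate as on the value $c$ of $x$, the corresponding value of $y$, and the value of $z$ in $w'$. In on/off notation, the restriction entails $x=y$, contains $000$ and $110$, and omits $111$. It is a switch.

Finally, suppose that $A_0$ and $A_1$ are disjoint. Choose $w^0\in A_0$ and $w^1\in A_1$ at minimum Hamming distance, and fix the coordinates on which they agree. By minimality, no other point of the resulting subcube lies in $A_0\cup A_1$. The restriction therefore consists of two complementary tuples of length at least three. Identifying equal coordinates gives a triple. ∎

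**Lemma 8.** If $\Gamma$ is Schaefer and not tame, then $\Gamma^*$ contains

1. the implication $x\to y$, or
2. two of the relations $x\vee y$, $\neg x\vee\neg y$, and $x\ne y$, or
3. a switch, or
4. an equation in three variables and a term with two literals, or
5. a triple.

*Proof.* We assume that none of these holds and show that $\Gamma$ is tame. By Lemma 7, every member of $\Gamma^*$ that ties two coordinates is a link.

**Case 1: $\Gamma$ is affine.** Suppose $R\in\Gamma$ is not a term. Then it entails a nontrivial equation on nonconstant coordinates. Choose one whose variable set $Q$ is minimal. We have $|Q|\ge2$, and the projection of $R$ to $Q$ is exactly this equation.

Fix any values for all but two variables of $Q$. The restriction ties those two variables, so it is a link and leaves all coordinates outside $Q$ free. Hence $R$ is an equation.

Every relation is now an equation or a term. If both (T1) and (T2) fail, then some term has at least two literals and some equation has at least three variables. Their restrictions give (4).

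**Case 2: $\Gamma$ is Horn.** Suppose $R\in\Gamma$ is not strictly ess.neg. Prime implicates of Horn relations are Horn, so $R$ has a prime implicate

$$x_1\wedge\dots\wedge x_m\to y,\qquad m\ge1.$$

By primality, some $r\in R$ sets all these variables to 1. For each $i$, some $q_i\in R$ sets $x_i$ and $y$ to 0 and the other $x_j$ to 1.

Given a strict chain of three tuples in $R$, fix the coordinates that are constant along the chain. Identify those with pattern $(0,0,1)$ into a variable $u$, and those with pattern $(0,1,1)$ into a variable $v$. The restriction contains $00$, $01$, and $11$. It is the implication $u\to v$ if it omits $10$.

Suppose some $s\in R$ has $x_1=0$ and $x_2=\dots=x_m=y=1$. Horn relations are closed under coordinatewise conjunction, so we can use the chain

$$q_1\wedge s\wedge r\ <\ s\wedge r\ <\ r.$$

The pair $10$ would violate the prime implicate, which gives (1). So no such $s$ exists.

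If $m\ge2$, use the chain $q_1\wedge q_2\wedge r<q_2\wedge r<r$. Now the pair $10$ would be such a tuple $s$, and we obtain (1) again. Therefore $m=1$ and $R$ ties $x_1$ and $y$. Thus $R$ is equality, and (T4) holds. The dual Horn case gives (T3) symmetrically.

**Case 3: $\Gamma$ is bijunctive.** Let $R\in\Gamma$ not be a link, and substitute its constant coordinates. Entailment in $R$ defines a partial order $\Rightarrow$ on the remaining literals, in which no literal implies its negation. The covering pairs of this order define the remaining relation. We claim that each covering pair $p\Rightarrow q$ occurs as a restriction.

Let $L$ consist of the literals on the other variables that are implied by $p$ or by $\neg q$. Neither $p$ nor $\neg q$ implies complementary literals. Also, $p\Rightarrow\ell$ and $\neg q\Rightarrow\neg\ell$ would place $\ell$ strictly between $p$ and $q$. So $L$ is consistent.

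Take a tuple of $R$ and change it to make $L$ true. Every entailed binary clause on the other variables remains satisfied: if $L$ falsifies one of its literals, then $L$ contains the other. An entailed binary clause with exactly one literal on the other variables has that literal in $L$. Finally, a second entailed clause on the variables of $p$ and $q$ would force a constant or a link. Fixing the other variables as in the changed tuple therefore leaves exactly $p\to q$.

Since (1) fails, every relation of $\Gamma$ is a link or a conjunction of literals and of positive or negative binary clauses from $\Gamma^*$. Since (2) fails, at most one of $x\vee y$, $\neg x\vee\neg y$, and $x\neq y$ occurs. Hence (T2), (T3), or (T4) holds. ∎

## 3 Knowledge Bases of Single Constraints

**Theorem 9.** Let $\Gamma$ be a constraint language. Parameterized by $|\alpha|$, the problem $\mathrm{ARG}_1(\Gamma)$ is

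1. in P if $\Gamma$ is Schaefer and $\varepsilon$-valid;
2. in FPT if $\Gamma$ is strictly ess.pos. or strictly ess.neg.;
3. solvable in randomized time $4^{|\alpha|}n^{O(1)}$ if $\Gamma$ satisfies (T1);
4. solvable in time $n^{f(|\alpha|)}$, for a computable $f$, by a randomized algorithm under (T2) and a deterministic one under (T3) or (T4);
5. para-NP-complete if $\Gamma$ is Schaefer, but neither $\varepsilon$-valid nor tame;
6. para-coNP-complete if $\Gamma$ is $\varepsilon$-valid and not Schaefer;
7. para-$\Sigma_2^p$-complete if $\Gamma$ is neither $\varepsilon$-valid nor Schaefer.

In (5) and (7), hardness holds for claims with at most four variables. For some language satisfying (T3), the problem is W[1]-hard.

*Proof.* Guessing a sufficient set and one of its models places the problem in $\Sigma_2^p$, and in NP for Schaefer languages. If $\Gamma$ is $\varepsilon$-valid, then $\Delta$ is consistent and the question is whether $\Delta\models\alpha$. This gives (1) and membership in (6).

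Item (3) is Lemma 13. Items (2) and (4) are Lemma 14. The W[1]-hard language is given in Lemma 15.

For (5), Lemma 4 lets us work over $\Gamma^*$, which contains $\mathrm T$ and $\mathrm F$. Lemmas 16, 17, and 18 cover all outcomes of Lemma 8, using claims with two variables. Hardness in (6) and (7) is Lemma 19. ∎

### 3.1 Linear Equations

We first solve a problem about projections. Let $W$ be a finite-dimensional vector space over $\mathbb F_2$, and let $U$ be a subspace of dimension $k$. Let $E$ be a finite indexed family of vectors whose images $\bar e$ span $W/U$.

A *base* is a subfamily $B$ whose images form a basis of $W/U$. It determines the projection $\pi_B\colon W\to U$ that fixes $U$ and vanishes on $B$. Given $a\in W$, we want to know whether $\pi_B(a)=0$ for some base $B$.

Let $K=\mathbb F_2(x_e:e\in E)$ be a field of rational functions, and put

$$x^B=\prod_{e\in B}x_e,\qquad P=\sum_B x^B,\qquad L=\sum_{e\in E}x_e\,\bar e\,\bar e^{\mathsf T}.$$

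Here $\bar e$ is written in any fixed basis of $W/U$. Determinants over $\mathbb F_2$ are 0 or 1, so the Cauchy–Binet formula gives $\det L=P\ne0$.

Let $A=K[U]$ be the group algebra. It has a basis $([s])_{s\in U}$ with $[s][s']=[s+s']$ and $[0]=1$. Let $I$ be the ideal of elements whose coefficients sum to zero. For a basis $s_1,\dots,s_k$ of $U$, the elements $[s_i]-1$ generate $I$ and have square zero. As the characteristic is two,

$$I^{k+1}=0\qquad\text{and}\qquad\theta^2=0\ \text{ for all }\theta\in I.$$

We average the projections inside $A$:

$$u(a)=\frac1P\sum_Bx^B\,[\pi_B(a)]\ \in\ 1+I.$$

Note that $u(s)=[s]$ for $s\in U$. A map $v\colon W\to1+I$ is a *character* if $v(a+b)=v(a)v(b)$ for all $a,b$. Tensor products below are over $\mathbb F_2$.

**Lemma 10.** Let $U'\subseteq W$ be a subspace, let $E'\subseteq E$ span $W/U'$, and let $J$ be an ideal of $A$. Suppose that two characters agree modulo $J$ on $U'$, and that both satisfy

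$$\sum_{e\in E'}x_e\,(v(e)-1)\otimes\bar e=0\quad\text{in }A\otimes W/U'.\tag{H}$$

Then they agree modulo $J$ on $W$.

*Proof.* Call the characters $v$ and $v'$, and put $\delta=v-v'$. We show by induction on $j\ge1$ that $\delta$ takes values in $J+I^j$. This is clear for $j=1$. If it holds for $j$, then

$$\delta(a+b)=\delta(a)v(b)+v'(a)\delta(b)\equiv\delta(a)+\delta(b)\pmod{J+I^{j+1}}.$$

Thus $\delta$ induces a linear map from $W/U'$ to $A/(J+I^{j+1})$. Subtracting the two instances of (H) shows that its coordinate vector is annihilated by the matrix $\sum_{e\in E'}x_e\bar e\bar e^{\mathsf T}$. This matrix is invertible over $K$ by Cauchy–Binet, so the induced map is zero. Taking $j=k+1$ finishes the proof. ∎

**Lemma 11.** The map $u$ satisfies (H) for $U$ and $E$, and it is a character.

*Proof.* Since $\pi_B(e)=0$ for $e\in B$, multiplying the left side of (H) by $P$ gives

$$\sum_B\ \sum_{e\notin B}x^{B\cup\{e\}}\,([\pi_B(e)]-1)\otimes\bar e.$$

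Group the terms by $Y=B\cup\{e\}$. There is a unique nonempty $Q\subseteq Y$ with $\sum_{e\in Q}\bar e=0$. The set $Y\setminus\{e\}$ is a base exactly when $e\in Q$. In that case, its projection sends $e$ to $\sum_{g\in Q}g$, which does not depend on $e$. Each group is therefore a multiple of $\sum_{e\in Q}\bar e=0$. This proves (H).

We prove that $u$ is a character by induction on $|E|$. This is immediate if there is only one base. Otherwise, choose $e$ belonging to some but not all bases. Let $u_0$ and $u_1$ be the normalized averages over the bases avoiding $e$ and containing $e$, respectively.

Then $u_0$ is the average for $E\setminus\{e\}$ in $W$. The map $u_1$ is the pullback of the average for $E\setminus\{e\}$ in $W/\langle e\rangle$, into which $U$ embeds. Both are characters by induction. By the first part, both satisfy (H) for $E'=E\setminus\{e\}$ and $U'=U+\langle e\rangle$.

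Put $\theta=u_0(e)-1\in I$. The two characters agree on $U$, and $u_1(e)=1$. Hence they agree modulo $\theta A$ on $U'$. By Lemma 10, every value of $\delta=u_1-u_0$ is a multiple of $\theta$. Since $\theta^2=0$, we get $\delta(a)\delta(b)=0$ for all $a,b$.

Finally, $u=u_0+\lambda\delta$ for some $\lambda\in K$. As $u_0$ and $u_1$ are characters, expansion gives

$$u(a)u(b)-u(a+b)=(\lambda^2-\lambda)\,\delta(a)\delta(b)=0.\qquad∎$$

**Lemma 12.** Whether some base satisfies $\pi_B(a)=0$ can be decided in randomized time $4^kn^{O(1)}$.

*Proof.* Let $r=\dim W/U$. The coefficient of $[0]$ in $Pu(a)$ is

$$N=\sum_{B:\ \pi_B(a)=0}x^B,$$

so we must test whether $N\ne0$. Substitute independent uniform values for the $x_e$ from a field of characteristic two with more than $4r$ elements. Reject if $P=\det L$ evaluates to zero. Otherwise, the identities of Lemma 11 remain valid after substitution, since their denominators are powers of $P$.

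We compute $u$ as follows. Choose a basis $w_1,\dots,w_r$ of a complement of $U$, and write $e=s_e+\sum_{i\in S_e}w_i$ with $s_e\in U$. By Lemma 11, the vector $z^*=(u(w_i))_{i\in[r]}$ is a zero of

$$H_i(z)=\sum_{e:\ i\in S_e}x_e\Bigl([s_e]\prod_{h\in S_e}z_h-1\Bigr),\qquad i\in[r].$$

Suppose $z\equiv z^*\pmod{I^j}$ with $j\ge1$. All factors in the products are congruent to 1 modulo $I$. Therefore

$$H(z)\equiv L(z-z^*)\pmod{I^{j+1}},$$

and $z-L^{-1}H(z)\equiv z^*\pmod{I^{j+1}}$. Starting from $z=(1,\dots,1)$, we reach $z^*$ after $k$ such steps. Multiplicativity then gives $u(a)$.

This takes polynomially many operations in $A$, each costing $O(4^k)$ field operations. Accept if $N$ evaluates to a nonzero value. If $N\ne0$, then $PN$ is a nonzero polynomial of degree $2r$. By the Schwartz–Zippel lemma, we then accept with probability at least $1/2$. ∎

**Lemma 13.** Let $\Delta$ be a set of equations and $\alpha$ a conjunction of equations. The existence of a support can be decided in randomized time $4^{|\alpha|}n^{O(1)}$.

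*Proof.* View each equation as a vector that includes its right-hand side. Let $\bot$ be the vector of $0=1$. A set of equations is consistent exactly when its span omits $\bot$. If it is consistent, it entails exactly the equations in its span.

Reject if $\alpha$ is inconsistent. Otherwise, replace it by an equivalent system $\alpha_1,\dots,\alpha_k$ with $k\le|\alpha|$. Put $V=\operatorname{span}\Delta$. Reject if some $\alpha_i\notin V$. If all $\alpha_i$ lie in $V$ and $\bot$ does not, accept.

In the remaining case, a sufficient set exists exactly when there is $X\subseteq\Delta$ such that

- $X$ together with $\bot$ is a basis of $V$, and
- each $\alpha_i$ has coefficient zero at $\bot$ in this basis.

Such an $X$ is itself sufficient. Conversely, take a maximal independent subset of a sufficient set, add $\bot$, and extend to a basis using members of $\Delta$.

We now dualize the indexed family consisting of $\Delta$, $\bot$, and the $\alpha_i$. If this family has matrix $(\mathrm{Id}\mid M)$ relative to a basis chosen from it, its dual family is given by the columns of $(M^{\mathsf T}\mid\mathrm{Id})$. Up to isomorphism, the dual does not depend on the basis, since its row space is the kernel of the original matrix. Write $g^*$ for the vector dual to $g$, and $W$ for the span of the dual family.

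Bases of $V$ in the family correspond to the complementary bases of $W$. For corresponding bases, the coefficient of $g$ in $h$ equals that of $h^*$ in $g^*$.

Put $U=\langle\alpha_1^*,\dots,\alpha_k^*\rangle$ and $E=(g^*)_{g\in\Delta}$. Some basis of $V$ consists of $\bot$ and members of $\Delta$. Hence $\dim U=k$ and $E$ spans $W/U$. The first condition on $X$ says that $B=(\Delta\setminus X)^*$ is a base. The second says that $\pi_B(\bot^*)=0$. Apply Lemma 12. ∎

### 3.2 The Other Tame Languages

**Lemma 14.** Items (2) and (4) of Theorem 9 hold.

*Proof.* Let $\rho$ be the maximum arity in $\Gamma$, and put $k=|\alpha|$. By duality, it is enough to consider (T2) and (T3).

We first show that every sufficient set $\Phi$ has a sufficient subset with at most $s=(\rho+1)2^k$ non-links. Let $a$ be a falsifying assignment of the variables of $\alpha$, viewed as a set of literals. Then $\Phi\cup a$ is inconsistent.

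- Under (T2), each connected component of the links of $\Phi$ has exactly two solutions. Inconsistency means that, in some component, two literals exclude one solution each.
- Under (T3), set a variable to 0 if it is connected by equalities to a variable with a negative literal, and to 1 otherwise. Some positive clause must be violated. Together with the links, this clause and at most $\rho$ negative literals are inconsistent.

So for each $a$ we need at most $\rho+1$ non-links, which proves the bound.

*Strictly ess.pos. languages.* There are no links, so a yes-instance has a sufficient set on at most $\rho s$ variables. In FPT time, one can construct a family of assignments that realizes every pattern on every set of at most $\rho s$ variables [17]. For each assignment in the family, test whether the constraints it satisfies entail $\alpha$.

*Languages satisfying (T2).* Try every set $\Psi$ of at most $s$ terms from $\Delta$. Apply Lemma 13 to the links of $\Delta$ and the literals of $\Psi$, with claim $\alpha\wedge\Psi$. A sufficient set with non-links $\Psi$ makes this a yes-instance. Conversely, a sufficient set for this instance is equivalent to its links together with $\Psi$.

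*Languages satisfying (T3).* Try every set $\Psi$ of at most $s$ non-links, and every partition of the variables of $\Psi$ and $\alpha$. Check that $\Psi$, together with equality within each block, is consistent and entails $\alpha$. Then test whether the graph of equalities in $\Delta$ has pairwise disjoint connected subgraphs, one containing each block. For a bounded number of terminals, this takes polynomial time [19].

If both tests succeed, the edges of these subgraphs together with $\Psi$ are sufficient. Conversely, a sufficient set with non-links $\Psi$ passes both tests with the partition induced by its equalities. ∎

**Lemma 15.** For $\Gamma=\{(x\vee y\vee z)\wedge u\wedge v,\ x=y,\ \mathrm F\}$, the problem $\mathrm{ARG}_1(\Gamma)$ is W[1]-hard.

*Proof.* We reduce from Grid Tiling with $\le$, which is W[1]-hard with parameter $k$ [7, Section 14.4]. Given sets $S_{ij}\subseteq[m]^2$ for $i,j\in[k]$, it asks for pairs $(a_{ij},b_{ij})\in S_{ij}$ with $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$.

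For $0\le i,j\le k$, introduce a path of equality constraints on $h^{ij}_0,\dots,h^{ij}_m$ and the constraint $\neg h^{ij}_m$. Do the same with variables $v^{ij}_0,\dots,v^{ij}_m$. For each $(a,b)\in S_{ij}$, add

$$(c_{ij}\vee h^{i-1,j}_a\vee v^{i,j-1}_b)\wedge h^{ij}_{a-1}\wedge v^{ij}_{b-1}.$$

The claim is $\bigwedge_{i,j}c_{ij}$. It is a $\Gamma$-formula, because identifying all five coordinates of the first relation gives $\mathrm T$.

A consistent set forces a final segment of each path to be false, and it is satisfied by making all other variables true. It entails $c_{ij}$ exactly when it contains a displayed constraint for $(i,j)$ whose other two disjuncts are forced false. Select one such constraint for each cell. On the path $h^{ij}$, position $a_{ij}-1$ is true and position $a_{i+1,j}$ lies in the false segment. Hence $a_{ij}\le a_{i+1,j}$, and likewise for the second coordinates.

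Conversely, the constraints of a tiling, together with the required final segments and their negative literals, are sufficient. ∎

### 3.3 Hardness for Claims of Constant Size

In Lemmas 16–18, the language is assumed to contain $\mathrm T$ and $\mathrm F$ and to equal its closure under restrictions. Each lemma uses claims with two variables.

**Lemma 16.** In cases (1) and (2) of Lemma 8, $\mathrm{ARG}_1$ is NP-hard.

*Proof.* It is NP-hard to decide whether a digraph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [10]. Let $\Delta$ contain $s_1$, $\neg t_2$, and $u\to v$ for every arc $uv$. Let the claim be $t_1\wedge\neg s_2$.

By considering its least and greatest models, we see that a consistent set entails the claim exactly when it contains both literals and both paths. Two such paths are consistent with the literals exactly when they are disjoint.

In case (2), Lemma 5 lets us replace $u\to v$ by one of

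$$\{\neg u\vee\neg w,\ w\vee v\},\qquad\{u\ne w,\ w\vee v\},\qquad\{\neg u\vee\neg w,\ w\ne v\}.\qquad∎$$

**Lemma 17.** In cases (3) and (4) of Lemma 8, $\mathrm{ARG}_1$ is NP-hard.

*Proof.* Let $S(x,y,z)$ be a switch. Fixing $z$ to off gives a link $x\sim y$, which says that both variables are on or both are off. If this link is $\ne$, we obtain equality from two disequalities by Lemma 5.

Take a CNF formula with variables $v_1,\dots,v_p$ and clauses $C_1,\dots,C_m$. For each literal $\ell$, introduce $z_\ell$. These variables and $w_0,\dots,w_p$ have the on-value of $z$. For each clause, introduce $x_j,y_j$ with the on-values of $x,y$. The knowledge base contains

- the literals "$w_0$ is on", "$x_1$ is on", and "$z_\ell$ is off" for each $\ell$;
- $w_{i-1}=z_\ell$ and $z_\ell=w_i$, for $\ell\in\{v_i,\neg v_i\}$;
- $S(x_j,y_j,z_\ell)$, for $\ell\in C_j$;
- $x_{j+1}\sim y_j$, for $j<m$.

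The claim is that $w_p$ and $y_m$ are on.

Given a satisfying assignment, turn off exactly the $z_\ell$ with $\ell$ true, and turn all other variables on. The satisfied constraints entail the claim.

Conversely, let $\Phi$ be sufficient. In on/off notation, it is a conjunction of equalities, positive literals, and negative clauses. Its least model turns on exactly the variables connected by equalities to a positive literal.

Since $w_p$ is on, at least one of $z_{v_i},z_{\neg v_i}$ is on for every $i$. Since $y_m$ is on, $\Phi$ contains for every $j$ a switch $S(x_j,y_j,z_\ell)$ with $x_j$ on, and hence with $z_\ell$ off. The literals $\ell$ with $z_\ell$ off are therefore consistent and meet every clause.

In case (4), both links are available. Use the two constraints

$$x\oplus y\oplus w=c,\qquad (w=b)\wedge(z=b').$$

After quantifying $w$, their conjunction is a switch in which $b'$ is the off-value of $z$. The first constraint alone becomes a tautology. The second alone becomes "$z$ is off", which is already in the knowledge base. Lemma 5 applies. ∎

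A triple can carry information between any two of its variables, so the preceding construction would admit shortcuts. Following the idea of Bienstock [2], we prevent them by running a true path and a false path side by side.

**Lemma 18.** In case (5) of Lemma 8, $\mathrm{ARG}_1$ is NP-hard.

*Proof.* First assume that the triple is $u=v=w$, written $\langle u,v,w\rangle$. Take a CNF formula with clauses $C_1,\dots,C_m$ in which every variable occurs with both signs. A *conflict* is a pair of occurrences of complementary literals. Number the conflicts $1,\dots,N$.

Introduce $p_0,\dots,p_N$ and $q_0,\dots,q_N$. For conflict $i$ and each ordering $(\lambda,\mu)$ of its two occurrences, add the following four constraints, called the *$\lambda$-lane*:

$$\langle p_{i-1},x_{i\lambda},r_{i\lambda}\rangle,\quad
\langle q_{i-1},x_{i\mu},b_{i\lambda}\rangle,\quad
\langle p_i,y_{i\lambda},r_{i\lambda}\rangle,\quad
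\langle q_i,y_{i\mu},b_{i\lambda}\rangle.$$

Put $o_0=q_N$ and introduce $o_1,\dots,o_m$. Suppose an occurrence $\lambda$ in $C_j$ belongs to conflicts $i_1,\dots,i_s$. Its *route* has variables $z_0=o_{j-1}$, fresh $z_1,\dots,z_{s-1}$, and $z_s=o_j$. For each $h\in[s]$, it has two *guards*

$$\langle z_{h-1},r_{i_h\lambda},b_{i_h\lambda}\rangle,\qquad
\langle z_h,r_{i_h\lambda},b_{i_h\lambda}\rangle.$$

Add the literals $p_0$ and $\neg q_0$. The claim is $p_N\wedge\neg o_m$.

Suppose the formula is satisfiable. Select a true occurrence in each clause and take its route. In each conflict, take the lane of an unselected occurrence. These triples connect $p_0$ to $p_N$ and $q_0$ to $o_m$, in different components. With the two literals, they are sufficient.

Conversely, let $\Phi$ be sufficient, and fix a model. A component of $\Phi$ without a literal could be complemented. So $\Phi$ contains both literals and connects $p_0$ to $p_N$ and $q_0$ to $o_m$.

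We show by induction that $\Phi$ contains a lane of every conflict. Suppose this holds before conflict $i$. Then $p_0,\dots,p_{i-1}$ are true and $q_0,\dots,q_{i-1}$ are false. In each earlier conflict, all four triples of the opposite lane are violated. So are the guards on the pair $(r,b)$ of the chosen lane, since $r$ is true and $b$ is false.

Consequently, the two connections can continue only through triples of conflict $i$ at $p_{i-1}$ and $q_{i-1}$. These two triples lie in the same lane, as otherwise they would share an $x$-variable. Call it the $\lambda$-lane. Then $x_{i\lambda},r_{i\lambda}$ are true and $x_{i\mu},b_{i\lambda}$ are false. This excludes the first two triples of the other lane and the guards on $(r_{i\lambda},b_{i\lambda})$. Both connections must therefore continue through the last two triples of the $\lambda$-lane. This completes the induction.

The chosen lanes meet the remaining triples of $\Phi$ only at $o_0$, and those remaining triples are guards. Since $o_0$ is connected to $o_m$, every clause has an occurrence whose entire route is in $\Phi$. No two of these occurrences conflict, because the lane chosen for their conflict would exclude one of the routes. Hence the formula is satisfiable.

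For the triple $u=v\ne w$, negate all variables named $x$, $y$, or $b$. Each constraint above contains one or two of them, so it takes the required form after reordering its arguments. ∎

**Lemma 19.** The hardness statements in items (6) and (7) of Theorem 9 hold.

*Proof.* For (6), take a 3-CNF formula with three distinct variables per clause, and fresh variables $t,f$. Replace each clause by the following relation: either $t=f$, or the clause holds when each variable $v$ is read as $v\oplus f$. This relation is complementive, contains both constant tuples, and has no two coordinates that are always equal.

Let $\Delta_0$ consist of the constraints of equality-free pp-definitions of these relations, with fresh auxiliary variables. If the formula is unsatisfiable, then $\Delta_0\models t=f$. Otherwise, $\Delta_0$ has models with both $(t,f)=(0,1)$ and $(t,f)=(1,0)$.

Choose $R\in\Gamma$. Since $R$ is neither empty nor full, some tuple leaves $R$ when one coordinate, say the first, is flipped. With fresh variables $\bar w$, put $\Delta=\Delta_0\cup\{R(t,\bar w)\}$ and $\alpha=R(f,\bar w)$. The set $\Delta$ is consistent by $\varepsilon$-validity. It entails $\alpha$ exactly when the formula is unsatisfiable.

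For (7), work over $\Gamma^*$ by Lemma 4, and take a sentence $\exists X\forall Y\,\psi$. Using an equality-free pp-definition of a NAND gate, construct a set $G$ of constraints computing $q=\psi(X,Y)$. Every assignment of $X\cup Y$ extends to a model of $G$. Put

$$\Delta=G\cup\{x,\neg x:x\in X\},\qquad\alpha=q.$$

An assignment of $X$ witnessing the sentence is sufficient together with $G$. Conversely, the literals over $X$ in a sufficient set extend to an assignment of $X$. Together with $G$, this assignment still entails $q$, so it witnesses the sentence. ∎

## 4 Knowledge Bases of Formulas of Bounded Length

A bound on formula length amounts to a change of constraint language. Theorem 9 therefore also handles longer formulas.

**Theorem 20.** Fix $d\ge2$ and a constraint language $\Gamma$. Parameterized by $|\alpha|$, the problem $\mathrm{ARG}_d(\Gamma)$ is

1. in FPT if $\Gamma$ is Schaefer and $\varepsilon$-valid, or strictly ess.pos., or strictly ess.neg.;
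2. para-NP-complete for every other Schaefer language;
3. para-coNP-complete if $\Gamma$ is $\varepsilon$-valid and not Schaefer;
4. para-$\Sigma_2^p$-complete otherwise.

*Proof.* Let $\Gamma_d$ be the finite set of nonempty, nonfull relations defined by conjunctions of at most $d$ $\Gamma$-constraints. Valid and unsatisfiable members of a knowledge base can be discarded. Thus $\mathrm{ARG}_d(\Gamma)$ is equivalent to $\mathrm{ARG}_1(\Gamma_d)$. Each property named in the theorem holds for $\Gamma_d$ exactly when it holds for $\Gamma$.

By Theorem 9, it remains to show that if $\Gamma_d$ is tame, then $\Gamma$ is strictly ess.pos. or strictly ess.neg. For $R\in\Gamma$, the product $R\times R$ belongs to $\Gamma_d$. It is not an equation, because an equation depending on both halves has a full projection onto either half. In particular, it is not a link.

Tameness now forces all these products to be strictly ess.pos., or all to be strictly ess.neg., since terms have both properties. Substituting a tuple of $R$ into the second half gives the same property for $R$. ∎

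## 5 Conclusion and Outlook

Short claims do make argumentation easier when the members of the knowledge base are short as well. The strictly essentially positive and negative languages become fixed-parameter tractable under any fixed bound on formula length. For single constraints, links and linear equations give further tractable cases. Unless the language is $\varepsilon$-valid, these further cases disappear once two constraints may be bundled.

Two questions remain on the tractable side. The first is which languages satisfying (T2), (T3), or (T4) admit fixed-parameter algorithms. The language $\{x\vee y,\ x=y,\ \mathrm F\}$ is a small case that we leave open. The second is whether Lemma 13 can be derandomized.

Larger domains lead to further linkage problems. With equality and all constants over a domain of size $q$, the construction of Example 1 expresses the problem of finding $q$ disjoint paths. Equations over larger finite fields lead to rooted minor problems for matroids, which suggests a connection with the programme of Geelen, Gerards, and Whittle [14].

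## References

1. P. Besnard and A. Hunter. A logic-based theory of deductive arguments. *Artificial Intelligence* 128, 2001.
2. D. Bienstock. On the complexity of testing for odd holes and induced odd paths. *Discrete Mathematics* 90, 1991.
3. A. Björklund and T. Husfeldt. Shortest two disjoint paths in polynomial time. *SIAM Journal on Computing* 48, 2019.
4. A. Björklund, T. Husfeldt, and N. Taslaman. Shortest cycle through specified elements. *SODA*, 2012.
5. E. Böhler, S. Reith, H. Schnoor, and H. Vollmer. Bases for Boolean co-clones. *Information Processing Letters* 96, 2005.
6. N. Creignou, U. Egly, and J. Schmidt. Complexity classifications for logic-based argumentation. *ACM Transactions on Computational Logic* 15, 2014. arXiv:1304.5388.
7. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
8. V. Efstathiou and A. Hunter. Algorithms for generating arguments and counterarguments in propositional logic. *International Journal of Approximate Reasoning* 52, 2011.
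9. F. V. Fomin, P. A. Golovach, D. Lokshtanov, and S. Saurabh. Spanning circuits in regular matroids. arXiv:1607.05516.
10. S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10, 1980.
11. H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2, 1976.
12. T. Gavenčiak, D. Král', and S. Oum. Deciding first order logic properties of matroids. arXiv:1108.5457.
13. J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
14. J. Geelen, B. Gerards, and G. Whittle. Solving Rota's conjecture. *Notices of the AMS* 61, 2014.
15. I. Koutis. Faster algebraic algorithms for path and packing problems. *ICALP*, 2008.
16. Y. Mahmood, A. Meier, and J. Schmidt. Parameterized complexity of logic-based argumentation in Schaefer's framework. arXiv:2102.11782.
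17. M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.
18. S. Parsons, M. Wooldridge, and L. Amgoud. Properties and complexity of some formal inter-agent dialogues. *Journal of Logic and Computation* 13, 2003.
19. N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. *Journal of Combinatorial Theory, Series B* 63, 1995.
20. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
21. R. Williams. Finding paths of length $k$ in $O^*(2^k)$ time. *Information Processing Letters* 109, 2009.
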